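# The zeroth-order cost of measuring the effective rank of a gradient

Claude

*Autonomous unpublished manuscript*

**Abstract:** Allaire, Le Digabel, Orban and Partovi Nia recommend the *participation ratio* of a layer's gradient, in preference to its stable rank, for choosing the rank of zeroth-order (ZO) perturbations. A ZO optimizer, however, never forms the gradient. We determine how many adaptive queries, meaning exact directional derivatives, are needed to measure this ratio. If it is at most $R$, then $\Theta((R/\eta)^{2/3})$ queries are necessary and sufficient to estimate it within a factor $1+\eta$, for large $R$ and $R^{-1/80}\le\eta\le1$. The cost does not depend on the size of the layer. At fixed accuracy, the Rényi effective rank of integer order $\alpha\ge2$ costs $\Theta(R^{1-1/(2\alpha-1)})$ queries. Every other positive order, including the stable rank, costs at least $R^{1-o(1)}$. The participation ratio is therefore the cheapest member of this family. As a consequence, for even $p\ge4$ and fixed accuracy, the Schatten-$p$ norm of an $n\times n$ matrix costs $\Theta(n^{(p-2)/(p-1)})$ adaptive linear measurements, against the known $\Theta(n^{2-4/p})$ without adaptivity. The lower bounds follow from a dimension-free invariance principle for adaptive linear queries.

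**Keywords:** Zeroth-order optimization; participation ratio; Schatten norms; adaptive queries; lower bounds

## 1 Introduction

ZO optimizers train language models from loss values alone, which spares the memory used by back-propagation. MeZO [12] perturbs each weight matrix by a dense Gaussian matrix, LoZO [5] by a low-rank matrix, and KronZO [2] by a Kronecker product.

The choice among these methods is argued from the spectrum of the gradient. Allaire et al. [2] compare two summaries of that spectrum, the stable rank and the participation ratio, and advise using the second. Both are computed from the singular values of the gradient, which a ZO method does not have. To follow this advice without back-propagation, one must estimate them from forward passes.

This paper determines how cheaply that can be done. For a gradient of effective rank at most $R$, queried through exact directional derivatives, we

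- give an estimator of the participation ratio that uses $O(R^{2/3})$ queries at fixed accuracy, in two rounds, and stores only a few vectors;
- prove that no adaptive method does better, whatever its perturbations and memory, and find the optimal dependence on the accuracy in a polynomial range;
- extend both bounds to all effective ranks of integer order $\alpha\ge2$, and prove a nearly linear lower bound for every other positive order.

### Related work

Estimating an effective rank of order other than one amounts to estimating a Schatten norm. For *non-adaptive* linear measurements of an $n\times n$ matrix at small fixed accuracy, the answer is known. Even $p\ge4$ costs $\Theta(n^{2-4/p})$, the operator norm costs $\Theta(n^2)$ [9, 10], and the other exponents $p\neq2$ cost $n^{2-o(1)}$ [17]. In particular, a non-adaptive estimator of the participation ratio needs $\Omega(R)$ queries.

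Less is known about *adaptive* measurements. For even $p$, the best earlier upper bound we know is $O(n)$, by stochastic trace estimation with $n$ measurements per matrix-vector product. Needell, Swartworth and Woodruff [14] show that testing positive semidefiniteness relative to the Schatten-$p$ norm costs about $n^{1-2/p}$ adaptive measurements. Our lower bound shows that estimating the norm is polynomially harder. Kacham and Woodruff [7] bound the number of rounds needed to recover a low-rank matrix.

Several ingredients are borrowed. Estimating spectral moments by counting cycles comes from [8, 9], and replacing a matrix-vector product by its projection on a Gaussian vector comes from [14]. Treating the top of the spectrum separately is the idea behind Hutch++ [13]. The lower bounds use Lindeberg's replacement method [4] and moment matching. Moment matching also separates integer from non-integer orders for the Rényi entropy of a distribution [1]. Martingales have been used to control low-degree terms under adaptivity for parity decision trees [6] and for measurements of quantum states [11].

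## 2 Preliminaries

This section fixes the notation, the quantities to be estimated and the query model.

### 2.1 Notation

Let $\theta\in\mathbb R^{m\times n}$ be the weights of one layer, let $\xi$ be a fixed batch, and let $G=\nabla\mathcal L(\theta;\xi)\ne0$. The *energies* $\lambda_1\ge\lambda_2\ge\cdots$ are the squared singular values of $G$. We write $\langle\cdot,\cdot\rangle$ for the Frobenius inner product, and $\|\cdot\|$ for the Euclidean norm of a vector or the operator norm of a matrix. The Schatten norm is $\|G\|_{S_p}=(\sum_i\lambda_i^{p/2})^{1/p}$. The letters $c$ and $C$ denote positive constants that depend only on parameters held fixed.

### 2.2 Effective ranks

The *effective rank of order* $\alpha\in(0,\infty]$ is

$$r_\alpha(G)=\left(\frac{(\sum_i\lambda_i)^\alpha}{\sum_i\lambda_i^\alpha}\right)^{1/(\alpha-1)},\tag{1}$$

extended by continuity to $\alpha=1$ and $\alpha=\infty$. It is the exponential of the Rényi entropy of the normalized energies. Hence it is nonincreasing in $\alpha$ and lies between $1$ and $\operatorname{rank}G$. The participation ratio is $r_2$ and the stable rank is $r_\infty$.

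### 2.3 ZO queries

A *query* chooses a matrix $Z$ and returns

$$\langle G,Z\rangle=\lim_{\epsilon\to0}\frac{\mathcal L(\theta+\epsilon Z;\xi)-\mathcal L(\theta-\epsilon Z;\xi)}{2\epsilon}.$$

Each $Z$ may depend on earlier answers and on private randomness. For the loss $\langle G,\theta\rangle+\frac12\|\theta\|_F^2$, whose gradient at $0$ is $G$, a forward pass at any point is equivalent to one query. Our lower bounds therefore apply to arbitrary forward passes.

**Definition 1.** For an integer $R\ge1$ and $\eta>0$, let $Q_\alpha(R,\eta)$ be the least $q$ with the following property. For all $m$ and $n$, some algorithm with $q$ queries returns, for every nonzero $G\in\mathbb R^{m\times n}$ with $r_\alpha(G)\le R$, a number within a factor $1+\eta$ of $r_\alpha(G)$ with probability at least $2/3$.

## 3 ZO estimation of the effective rank

In this section $\alpha\ge2$ is an integer. Define

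$$J=\begin{bmatrix}0&G\\-G^\top&0\end{bmatrix},\qquad M=J^\top J=-J^2,\qquad P_l=\operatorname{tr}M^l=2\sum_i\lambda_i^l .$$

Then $r_\alpha(G)=\frac12(P_1^\alpha/P_\alpha)^{1/(\alpha-1)}$. For $g=(g_1,g_2)$ and $w=(w_1,w_2)$ in $\mathbb R^{m}\times\mathbb R^n$, the number

$$g^\top Jw=\langle G,\;g_1w_2^\top-w_1g_2^\top\rangle$$

costs one query, or two queries of rank one. We count it as one.

### Sketched cycles

**Algorithm 1** Basic routines. Each call draws fresh independent $g_1,\dots,g_t\sim\mathcal N(0,I)$.

1. **Sketch**$(w,t)$: return $\frac1t\sum_{i=1}^t(g_i^\top Jw)\,g_i$.
2. **Cycle**$(x,w,t)$: repeat $\alpha-1$ times the updates $x\leftarrow\mathrm{Sketch}(x,t)$ and $w\leftarrow\mathrm{Sketch}(w,t)$. Then return $\frac1t\sum_{i=1}^t(g_i^\top Jx)(g_i^\top Jw)$.
3. **Filter**$(w,k,t)$: repeat $k$ times the update $w\leftarrow w+\mathrm{Sketch}(\mathrm{Sketch}(w,t),t)$. Then return $w$.

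Sketch, Cycle and Filter are unbiased for $Jw$, $x^\top M^\alpha w$ and $(I-M)^kw$, respectively. Cycle makes $2\alpha t$ queries in $\alpha$ rounds, and Filter makes $2kt$ queries.

For Gaussian $x$, the value $\mathrm{Cycle}(x,x,t)$ estimates $P_\alpha$. When $\alpha=2$, it averages $t^3$ cycles of length four while paying for only $4t$ queries. A non-adaptive $\sqrt t\times\sqrt t$ block contains only about $t^2$ such cycles. Balancing the noise $P_1^2t^{-3/2}$ against the signal $P_1^2/R$ explains the exponent $2/3$.

### Higher accuracy

Plain averaging would multiply the cost by $\eta^{-2}$. Algorithm 2 instead splits the spectrum in two. The many small energies need one large cycle, and the few large energies need many small cycles.

**Algorithm 2** Effective rank from ZO queries. The inputs are $R$ and an integer $k\ge1$. Each copy below uses fresh $x,g\sim\mathcal N(0,I)$.

1. Set $t_0=(2R)^{(2\alpha-2)/(2\alpha-1)}$, $t_+=\lceil t_0k^{2/(2\alpha-1)}\rceil$ and $t_-=\lceil t_0/k^3\rceil$.
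2. Let $\tilde P$ be the average of $C_0$ copies of $\mathrm{Cycle}(x,x,\lceil t_0\rceil)$, for a large constant $C_0$. Replace $J$ by $J/(2\tilde P)^{1/(2\alpha)}$.
3. Let $T_{\rm low}=\mathrm{Cycle}(x,\ \mathrm{Filter}(x,k,t_-),\ t_+)$.
4. Let $T_{\rm high}$ be the average of $k^2$ copies of $\mathrm{Cycle}(x,\ x-\mathrm{Filter}(x,k,t_-),\ t_-)$.
5. Let $\hat P_1$ be the average of $k^2$ copies of $(g^\top Jx)^2$.
6. Return $\frac12\big(\hat P_1^\alpha/(T_{\rm low}+T_{\rm high})\big)^{1/(\alpha-1)}$.

If $\tilde P\le0$ or $T_{\rm low}+T_{\rm high}\le0$, the algorithm returns $1$. All sums can be accumulated one term at a time, so it stores $O(m+n)$ numbers.

### Kronecker perturbations

The rearrangement $\mathcal R$ of Van Loan and Pitsianis [15] permutes the entries of $G$ so that $\langle G,A\otimes B\rangle=\operatorname{vec}(A)^\top\mathcal R(G)\operatorname{vec}(B)$. KronZO's perturbations are thus the rank-one queries to $\mathcal R(G)$. Run with them, Algorithm 2 measures $r_\alpha(\mathcal R(G))$, the effective number of Kronecker terms in the gradient. The lower bounds below apply to this quantity too, provided that $A$ and $B$ each have at least $R$ entries.

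## 4 Complexity results

We now state the results. All proofs are in the Appendix.

**Theorem 1.** *Fix an integer $\alpha\ge2$ and $\eta_0>0$. For all large $R$ and all $\eta$ with $R^{-1/(20\alpha^2)}\le\eta\le\eta_0$,*

$$c\left(\frac{R^{\alpha-1}}{\eta}\right)^{2/(2\alpha-1)}\le Q_\alpha(R,\eta)\le C\left(\frac{R^{\alpha-1}}{\eta}\right)^{2/(2\alpha-1)}.$$

*Algorithm 2 attains the upper bound. For fixed $\eta$, the same order in $R$ is attained in $\alpha$ rounds. The lower bound holds already for $R\times R$ matrices.*

**Theorem 2.** *Fix $\alpha\in(0,\infty]\setminus\{2,3,4,\dots\}$, $\eta>0$ and $\delta>0$. Then $Q_\alpha(R,\eta)\ge R^{1-\delta}$ for all large $R$, already for $R\times R$ matrices.*

Since $\eta$ may be any constant, even a crude estimate of the stable rank costs polynomially more than an accurate estimate of the participation ratio. For the stable rank of an $R\times R$ matrix, the exponent in Theorem 2 is optimal, because the power method uses $O(R\log R)$ queries.

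**Corollary 1.** *Consider estimating $\|G\|_{S_p}$ within a factor $1+\eta$, with probability $2/3$, for all $n\times n$ matrices, where $p$ is fixed and $n$ is large. For even $p\ge4$ and $n^{-1/(5p^2)}\le\eta\le1$, the optimal number of adaptive queries is $\Theta\big((n^{p-2}/\eta^2)^{1/(p-1)}\big)$. If $p\in(0,\infty]$ is not an even integer and $\eta$ is fixed, it is at least $n^{1-o(1)}$.*

Table 1: Number of queries for an $n\times n$ matrix at small fixed accuracy.

| Order | Non-adaptive [9, 10, 17] | Adaptive (this paper) |
|---|---|---|
| $\alpha=2$, participation ratio | $\Theta(n)$ | $\Theta(n^{2/3})$ |
| integer $\alpha\ge3$ | $\Theta(n^{2-2/\alpha})$ | $\Theta(n^{1-1/(2\alpha-1)})$ |
| non-integer $\alpha$ | $n^{2-o(1)}$ | at least $n^{1-o(1)}$ |
| $\alpha=\infty$, stable rank | $\Theta(n^2)$ | at least $n^{1-o(1)}$ |

The lower bounds rest on a statement that involves no matrix structure. The *advantage* of an algorithm between two random inputs is the absolute difference between its probabilities of accepting them.

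**Assumption 1.** The random vectors $S^0,S^1\in\mathbb R^d$, the integers $2\le p\le\ell$ and the number $b>0$ satisfy:

1. **Matching moments.** $\mathbb Ef(S^0)=\mathbb Ef(S^1)$ for every polynomial $f$ of degree less than $p$.
2. **Small marginals.** $\mathbb E|\langle S^j,Z\rangle|^\ell\le b^\ell$ for $j=0,1$ and every unit vector $Z$.

For $\tau\in[0,1]$, let $S^\tau$ be drawn from the law of $S^1$ with probability $\tau$, and from that of $S^0$ otherwise.

**Theorem 3** (Invariance under adaptive queries)**.** *Let Assumption 1 hold and let $b^2q\le1$. Let $G^\tau$ be the sum of $W\sim\mathcal N(0,I_d)$ and $K$ copies of $S^\tau$, all independent. Every algorithm with $q$ adaptive linear queries has advantage at most*

$$C_\ell\,\tau K\left(b^p\,q^{(p-1)/2}+(b^2q)^{\ell/2}\right)$$

*between $G^0$ and $G^\tau$, where $C_\ell$ depends only on $\ell$.*

A direct expansion of the likelihood ratio gives $q^{p/2}$ in place of $q^{(p-1)/2}$, and hence only $\Omega(\sqrt R)$ for the participation ratio. The saving of $\sqrt q$ comes from combining a martingale with Bessel's inequality (Lemma 3).

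## 5 Conclusion and future work

The diagnostic proposed in [2] can be computed by ZO queries alone. Its cost is sublinear in the rank being measured, and Theorem 1 determines it up to constants.

### Practical takeaways

**Measure the participation ratio.** Allaire et al. prefer it because it reflects medium-sized singular values. It also has the smallest query exponent of all the effective ranks (1).

**Use two rounds.** At small fixed accuracy, a second round lowers the cost from order $R$ to order $R^{2/3}$. Further rounds change only the constant.

### Limitations and future work

The results are asymptotic and worst-case, and we report no experiments. The upper bounds assume exact directional derivatives on one batch and a known bound $R$; the choice $R=\min(m,n)$ is always valid. We have not optimized the range of $\eta$, and we prove no upper bound for non-integer orders. We also leave open whether nearly square Kronecker factors can measure $r_2(G)$ itself with $O(R^{2/3})$ queries.

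## 6 Appendix

We analyze Algorithm 2, prove Theorem 3, and then construct the hard gradients.

### 6.1 Analysis of the estimator

Let $\Pi=\frac1t\sum_{i=1}^tg_ig_i^\top$, so that $\mathrm{Sketch}(w,t)=\Pi Jw$. For a fixed vector $z$, positive semidefinite $A,B$ and $x\sim\mathcal N(0,I)$, the Gaussian fourth-moment formula gives

$$\mathbb E[\Pi zz^\top\Pi]=(1+\tfrac1t)zz^\top+\tfrac1t\|z\|^2I,\tag{2}$$

$$\mathbb E[(x^\top Ax)(x^\top Bx)]=\operatorname{tr}A\operatorname{tr}B+2\operatorname{tr}(AB)\le3\operatorname{tr}A\operatorname{tr}B.\tag{3}$$

In Lemmas 1 and 2 we assume $r_\alpha(G)\le R$ and $P_\alpha\le1$, so that $\|M\|\le1$. Put $\rho=(2R)^{1/\alpha}$. Then

$$P_l\le\rho^{\alpha-l}\quad(1\le l\le\alpha),\qquad P_l\le1\quad(l\ge\alpha).\tag{4}$$

Indeed, (1) gives $P_1^\alpha\le(2R)^{\alpha-1}P_\alpha$, which is the case $l=1$. Hölder's inequality interpolates between $l=1$ and $l=\alpha$, and $\|M\|\le1$ gives the rest.

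**Lemma 1.** *Let $A$ be a random matrix independent of $x\sim\mathcal N(0,I)$, and put $a_l=\mathbb E\operatorname{tr}(A^\top M^lA)$. Suppose that $a_l\le\kappa\rho^{\alpha-l}$ for $1\le l<\alpha$, where $\kappa\le4$, and that $a_l\le4$ for $l\ge\alpha$. If $t\ge\rho^{\alpha-1}$, then*

$$\mathbb E\big(\mathrm{Cycle}(x,Ax,t)-x^\top M^\alpha Ax\big)^2\le C\left[\kappa\Big(\frac{t_0}{t}\Big)^{2\alpha-1}+\frac{\rho^{\alpha-1}}t\right].$$

**Proof.** First fix $x$ and $w$. Since $J^\top=-J$, the output of $\mathrm{Cycle}(x,w,t)$ is

$$T=(-1)^\alpha x^\top J\,\Pi_{2\alpha-1}J\cdots\Pi_1J\,w,$$

with independent $\Pi_j$. Its mean is $x^\top M^\alpha w$. By (2), $\mathbb ET^2=x^\top J\Sigma_{2\alpha-1}J^\top x$, where

$$\Sigma_0=ww^\top,\qquad\Sigma_j=(1+\tfrac1t)J\Sigma_{j-1}J^\top+\tfrac1t\operatorname{tr}(M\Sigma_{j-1})I .$$

Expand this recursion according to the set of steps at which the second term is chosen. The empty set contributes $(1+1/t)^{2\alpha-1}(x^\top M^\alpha w)^2$. A set of size $s\ge1$ cuts $2\alpha$ into positive parts $l_0,\dots,l_s$ and contributes at most

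$$2^{2\alpha}\,t^{-s}\,(w^\top M^{l_0}w)\,P_{l_1}\cdots P_{l_{s-1}}\,(x^\top M^{l_s}x).\tag{5}$$

After subtracting the squared mean, the empty set leaves at most $\frac Ct(w^\top M^\alpha w)(x^\top M^\alpha x)$, by Cauchy–Schwarz. This has the form (5) with $s=1$.

Now put $w=Ax$ and apply (3). It remains to bound each product $t^{-s}a_{l_0}P_{l_1}\cdots P_{l_s}$ using (4). If some part is at least $\alpha$, the product is at most $4(\rho^{\alpha-1}/t)^s\le4\rho^{\alpha-1}/t$. Otherwise it is at most

$$\kappa t^{-s}\rho^{(s+1)\alpha-2\alpha}=\kappa t^{-s}(2R)^{s-1}.$$

This is largest at $s=1$ or $s=2\alpha-1$, where it equals $\kappa/t$ and $\kappa(t_0/t)^{2\alpha-1}$. □

**Lemma 2.** *Let $F=(I-M)^k$ and suppose $8kP_1\le t$. Then $\mathrm{Filter}(x,k,t)=(F+\Delta)x$ for a random matrix $\Delta$, independent of $x$, with $\mathbb E\Delta=0$ and $\mathbb E\Delta\Delta^\top\preceq(24kP_1/t)I$.*

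**Proof.** Filter multiplies its input by $k$ independent matrices $I+\Pi J\Pi'J$, each of mean $I-M$. Start from $w_0\sim\mathcal N(0,I)$ and write $w_{j+1}=(I-M)w_j+\zeta_j$. Applying (2) twice, the covariance of $\zeta_j$ given $w_j=w$ is

$$\Big(\frac2t+\frac1{t^2}\Big)Mww^\top M+\frac{t+1}{t^2}\Big((w^\top Mw)M+(w^\top M^2w)I\Big)+\frac{P_1}{t^2}(w^\top Mw)I\ \preceq\ \frac8t(w^\top Mw)I.$$

Hence $\mathbb Ew_j^\top Mw_j\le(1+8P_1/t)^jP_1\le3P_1$ for $j\le k$. Finally, $\Delta w_0=\sum_{j<k}(I-M)^{k-1-j}\zeta_j$ is a sum of $k$ martingale differences, each of covariance at most $(24P_1/t)I$. The covariance of $\Delta w_0$ is $\mathbb E\Delta\Delta^\top$. □

**Proof of the upper bound in Theorem 1.** Put $\varepsilon=(2R)^{-1/(3\alpha)}$. Then $1/\rho\le\varepsilon$. Also $\rho^{\alpha-1}/t_0\le\varepsilon$, because $\frac1\alpha-\frac1{2\alpha-1}\ge\frac1{3\alpha}$.

*Fixed accuracy.* By scaling, Lemma 1 with $A=I$ and (3) show that $\mathrm{Cycle}(x,x,\lceil t_0\rceil)$ has mean $P_\alpha$ and variance at most $CP_\alpha^2$. Likewise, $(g^\top Jx)^2$ has mean $P_1$ and variance at most $8P_1^2$. Averaging independent copies in parallel proves the claim about $\alpha$ rounds. It also shows that $P_\alpha/2\le\tilde P\le3P_\alpha/2$ with probability at least $0.9$. We condition on this event, so that $1/3\le P_\alpha\le1$ after Step 2.

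*Parameters.* Take $k=\lceil C_1/\min(\eta,1)\rceil$ for a large constant $C_1$. Since $\frac{6\alpha+1}{20\alpha^2}<\frac1{3\alpha}$, we have $8k^{6\alpha+1}\varepsilon\le1$ for large $R$. Therefore

$$\frac{8k\rho^{\alpha-1}}{t_0/k^3}\le8k^4\varepsilon\le k^{3-6\alpha},\qquad\frac k\rho\le k^{3-6\alpha}.$$

In particular $t_0/k^3\ge\rho^{\alpha-1}\geq 1$. Lemma 2 applies with $t=t_-$ and gives $\mathbb E\Delta\Delta^\top\preceq\nu I$, where $\nu=3k^{3-6\alpha}$. By Cauchy–Schwarz and (3),

$$\mathbb E(x^\top M^\alpha\Delta x)^2\le\mathbb E\big[(x^\top M^\alpha x)(x^\top\Delta^\top M^\alpha\Delta x)\big]\le3\nu.\tag{6}$$

*The low part.* Take $A=F+\Delta$, for which $a_l\le(1+\nu)P_l\le4P_l$. Since $\lambda(1-\lambda)^k\le1/k$ on $[0,1]$ and $\alpha\ge2$,

$$\operatorname{Var}(x^\top M^\alpha Fx)=2\operatorname{tr}(M^{2\alpha}F^2)\le2/k^2 .$$

Together with (6) and Lemma 1 at $t=t_+$, this gives

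$$\operatorname{Var}T_{\rm low}\le C(k^{-2}+\nu+\varepsilon)\le C/k^2.$$

*The high part.* Take $A=I-F-\Delta$. The matrix $(I-F)^2$ is bounded by both $I$ and $kM$, so

$$a_l\le\min(P_l,\,kP_{l+1})+\nu P_l.$$

Lemma 1 therefore applies with $\kappa=k/\rho+\nu\le4k^{3-6\alpha}$. At $t=t_-$ its bound is a constant, since $(t_0/t_-)^{2\alpha-1}\le k^{6\alpha-3}$. Also $\operatorname{Var}(x^\top M^\alpha(I-F)x)\le2$. With (6), each copy in Step 4 has variance at most $C$, so $\operatorname{Var}T_{\rm high}\le C/k^2$.

*Conclusion.* The means of the two parts are $\operatorname{tr}(M^\alpha F)$ and $\operatorname{tr}(M^\alpha(I-F))$, which add up to $P_\alpha$. By Chebyshev's inequality, $P_\alpha$ and $P_1$ are both estimated with relative error $C/k$, with probability at least $0.9$. For large $C_1$, the output is then within a factor $1+\eta$ of $r_\alpha(G)$. The number of queries is $O(t_++k^3t_-)=O(t_0k^{2/(2\alpha-1)})$. □

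### 6.2 Invariance under adaptive queries

In this subsection $C$ depends only on $\ell$. We first study an algorithm that queries $W+S$, for a single summand $S\in\{S^0,S^1\}$.

By averaging over its seed, we may assume that the algorithm is deterministic. We may also assume that $q\le d$ and that the queries $Z_1,\dots,Z_q$ are orthonormal. To see this, replace each query by its normalized component orthogonal to the earlier ones, or by any new orthogonal unit vector if that component vanishes. The original answers can be recovered from the new ones.

Each $Z_s$ is a function of the earlier answers $y_1,\dots,y_{s-1}$. Given $S$ and these answers, $y_s$ has law $\mathcal N(e_s,1)$, where $e_s=\langle S,Z_s\rangle$. Given $S$, the density of $y=(y_1,\dots,y_q)$ with respect to $\mathcal N(0,I_q)$ is therefore

$$\Lambda=\exp(X_q-V_q/2),\qquad X_s=\sum_{i\le s}y_ie_i,\qquad V_s=\sum_{i\le s}e_i^2 .$$

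From now on $y\sim\mathcal N(0,I_q)$ is independent of $S$, and $\mathbb E_S$ averages over $S$ alone. The answers of the algorithm have density $\mathbb E_S\Lambda$.

Define Hermite polynomials by $\exp(zx-z^2v/2)=\sum_{j\ge0}z^jH_j(x,v)$. Comparing coefficients gives, for $v\ge0$,

$$|H_j(x,v)|\le c_j(|x|+\sqrt v)^j,\qquad\text{with }\sum_jc_j=e^{3/2}<5,\tag{7}$$

and

$$H_j(X_s,V_s)-H_j(X_{s-1},V_{s-1})=\sum_{i=1}^jH_i(y_s,1)\,e_s^i\,H_{j-i}(X_{s-1},V_{s-1}).\tag{8}$$

For $i\ge1$, the variables $H_i(y_s,1)$ are centered and mutually orthogonal, with variances $1/i!$. Thus, for fixed $S$, the sequence $H_j(X_s,V_s)$ is a martingale in $s$. It starts at $0$ when $j\ge1$.

Put $U_s=|X_s|+\sqrt{V_s}$ and $\omega=\|y\|+\sqrt q$. We have $X_s=\langle S,\sum_{i\le s}y_iZ_i\rangle$, and the second argument has norm at most $\|y\|$. Assumption 1, with Minkowski's inequality for $V_s$, gives

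$$(\mathbb E_SU_s^\ell)^{1/\ell}\le b\,\omega.\tag{9}$$

Moreover $\mathbb E\omega^j\le Cq^{j/2}$ for $0\le j\le2\ell$.

**Lemma 3.** *For $1\le j\le\ell$, the variable $A_j=\mathbb E_SH_j(X_q,V_q)$ satisfies $\mathbb EA_j^2\le Cb^{2j}q^{j-1}$.*

**Proof.** Let $\psi_{s,i}=\mathbb E_S[e_s^iH_{j-i}(X_{s-1},V_{s-1})]$, a function of $y_1,\dots,y_{s-1}$. Sum (8) over $s$ and average over $S$. By orthogonality,

$$\mathbb EA_j^2=\sum_{i=1}^j\frac1{i!}\sum_{s=1}^q\mathbb E\psi_{s,i}^2 .$$

Hölder's inequality, (7) and (9) give $|\psi_{s,i}|\le5b^j\omega^{j-i}$. Each $i\ge2$ thus contributes at most $Cb^{2j}q^{1+j-i}\le Cb^{2j}q^{j-1}$.

For $i=1$, consider the vector martingale $\Gamma_s=\mathbb E_S[S\,H_{j-1}(X_s,V_s)]$. Since $Z_s$ is determined by the earlier answers,

$$\psi_{s,1}=\langle Z_s,\Gamma_{s-1}\rangle=\mathbb E\big[\langle Z_s,\Gamma_q\rangle\mid y_1,\dots,y_{s-1}\big].$$

All $q$ terms now involve the same vector $\Gamma_q$. Jensen's inequality, followed by Bessel's inequality for each value of $y$, yields

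$$\sum_s\mathbb E\psi_{s,1}^2\le\mathbb E\sum_s\langle Z_s,\Gamma_q\rangle^2\le\mathbb E\|\Gamma_q\|^2 .$$

For each $y$ and every unit vector $Z$, Hölder's inequality gives $|\langle Z,\Gamma_q\rangle|\le5b^j\omega^{j-1}$. Hence $\mathbb E\|\Gamma_q\|^2\le Cb^{2j}q^{j-1}$. □

**Lemma 4.** *The truncation $\bar\Lambda=\sum_{j<\ell}H_j(X_q,V_q)$ satisfies $\mathbb E|\Lambda-\bar\Lambda|\le C(b^2q)^{\ell/2}$.*

**Proof.** If $U_q\le1$, then (7) gives $|\bar\Lambda-\Lambda|\le5U_q^\ell$. If $U_q>1$, then $\bar\Lambda-\Lambda\le\bar\Lambda\le5U_q^\ell$. Both $\Lambda$ and $\bar\Lambda$ have mean $1$, so

$$\mathbb E|\Lambda-\bar\Lambda|=2\,\mathbb E(\bar\Lambda-\Lambda)_+\le10\,\mathbb EU_q^\ell.$$

Now apply (9). □

**Proof of Theorem 3.** For fixed $y$, the quantity $H_j(X_q,V_q)$ is a polynomial in $S$ of degree at most $j$. Hence $A_j$ is the same for $S^0$ and $S^1$ when $j<p$. By Lemmas 3 and 4 and $b^2q\le1$, the advantage between $W+S^0$ and $W+S^1$ is at most

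$$C\sum_{p\le j<\ell}b^jq^{(j-1)/2}+C(b^2q)^{\ell/2}\le C\big(b^pq^{(p-1)/2}+(b^2q)^{\ell/2}\big).$$

Replacing $S^1$ by $S^\tau$ multiplies the advantage by $\tau$.

Now change the $K$ summands from $S^0$ to $S^\tau$ one at a time. At each step, condition on the other $K-1$ summands. Their sum shifts each answer by a known amount, so the algorithm becomes one that queries $W+S$. Adding the $K$ bounds proves the theorem. □

### 6.3 Lower bounds

Let $\pi$ be a finitely supported probability measure on $[0,1]$. For an integer $D\ge1$, $N=DK$ and $\gamma\in(0,1]$, define the $N\times N$ matrix

$$G(\pi)=\frac{\gamma}{\sqrt N}W+\frac1N\sum_{i=1}^K\sqrt{x_i}\,u_iv_i^\top.\tag{10}$$

Here $W$, $u_i$ and $v_i$ have standard Gaussian entries, $x_i\sim\pi$, and all are independent. Let $U$ and $V$ be the matrices with columns $u_i$ and $v_i$.

We use the following fact [16, Corollary 5.35]. The singular values of an $N\times K$ standard Gaussian matrix with $K\le N$ lie within $\sqrt K+s$ of $\sqrt N$, with probability at least $1-2e^{-s^2/2}$.

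**Lemma 5.** *Fix $D$, $\gamma$, an integer $h\geq1$, and measures $\pi_0,\pi_1$ with equal moments of orders $1,\dots,h$. Put $\pi_\tau=(1-\tau)\pi_0+\tau\pi_1$. For large $N$ and all $\tau\in(0,1]$, advantage $1/5$ between $G(\pi_0)$ and $G(\pi_\tau)$ requires at least*

$$\min\left\{c\,(N^h/\tau)^{2/(2h+1)},\ N^{1-1/(4h+4)}\right\}$$

*queries.*

**Proof.** Multiply (10) by $\sqrt N/\gamma$. The summands become $S=\sqrt x\,uv^\top/(\gamma\sqrt N)$. Their odd moments vanish, and their moments of order $2j$ depend on $\pi$ only through $\mathbb Ex^j$. So moments match below the order $p=2h+2$.

Take $\ell=16(h+1)$, and let $\|Z\|_F=1$. A standard normal variable has $L^\ell$ norm at most $\sqrt\ell$. By Minkowski's inequality applied to $\|Zv\|^2$, so does $\|Zv\|$. Given $v$, the variable $u^\top Zv$ is normal with variance $\|Zv\|^2$. Assumption 1 therefore holds with $b=\ell/(\gamma\sqrt N)$.

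If $q\le N^{1-1/(4h+4)}$ and $N$ is large, then $b^2q\le1$. Theorem 3 bounds the advantage by $C\tau q^{h+1/2}N^{-h}+C/N$, and the claim follows. □

For $\pi\ne\delta_0$ and $\beta>0$, write $\mu(\beta)=\int x^\beta\,d\pi$. Define

$$\bar r_\alpha(\pi)=\Big(\frac{\mu(1)^\alpha}{\mu(\alpha)}\Big)^{1/(\alpha-1)},\qquad\bar r_1(\pi)=\mu(1)\,e^{-\mu'(1)/\mu(1)},\qquad\bar r_\infty(\pi)=\frac{\mu(1)}{\max\operatorname{supp}\pi}.$$

The next construction is a finite version of the classical examples of distinct measures with log-normal moments.

**Lemma 6.** *Let $h\ge1$ and $\alpha\in(0,\infty]\setminus\{2,\dots,h\}$. There are $\pi_0,\pi_1$ with equal moments of orders $1,\dots,h$ for which $|\log(\bar r_\alpha(\pi_0)/\bar r_\alpha(\pi_1))|$ is arbitrarily large.*

**Proof.** For $L>1$, write $\prod_{j=1}^h(L^j+z)=\sum_{i=0}^hd_iz^i$, where all $d_i>0$. Let $\pi_0$ give mass $d_i/\sum_jd_j$ to the point $L^{i-h}$ for each even $i$, and the remaining mass to $0$. Define $\pi_1$ in the same way with odd $i$. Evaluating the polynomial at $z=\pm L^\beta$ gives

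$$\frac{\mu_0(\beta)-\mu_1(\beta)}{\mu_0(\beta)+\mu_1(\beta)}=\prod_{j=1}^h\frac{L^j-L^\beta}{L^j+L^\beta}.\tag{11}$$

This vanishes at $\beta=1,\dots,h$. Now let $L\to\infty$.

- If $\alpha\notin\{1,\infty\}$, then (11) at $\beta=\alpha$ tends to $\pm1$. So $\mu_0(\alpha)/\mu_1(\alpha)$ tends to $0$ or $\infty$.
- If $\alpha=1$, then differentiating (11) gives $|(\log\mu_0-\log\mu_1)'(1)|=\log L\prod_{j=2}^h\frac{L^j-L}{L^j+L}\to\infty$.
- If $\alpha=\infty$, then the largest support points differ by the factor $L$. □

**Lemma 7.** *Fix $\alpha\in(0,\infty]$ and $\pi\ne\delta_0$. If $D$ is large enough, and $\gamma$ is small enough given $D$, then $r_\alpha(G(\pi))$ is within a factor $2$ of $K\bar r_\alpha(\pi)$ with probability tending to $1$ as $K\to\infty$.*

**Proof.** With probability tending to $1$, we have $\|W\|\le3\sqrt N$, and the singular values of $U/\sqrt N$ and $V/\sqrt N$ lie within $2/\sqrt D$ of $1$. For $D\ge4$, Weyl's inequality then places the $K$ largest singular values of $G(\pi)$ within $8/\sqrt D+3\gamma$ of the sorted $\sqrt{x_i}$. The other $(D-1)K$ singular values are at most $3\gamma$.

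Let $f(x)$ be $x$, $x\log x$, or $x^\alpha$ with $\alpha$ finite. Each is continuous and vanishes at $0$. Choosing first $D$ and then $\gamma$ makes $\frac1K\sum_if(\lambda_i)$ as close as desired to $\frac1K\sum_if(x_i)$, which converges in probability to $\int f\,d\pi$. Similarly, $\lambda_1$ is as close as desired to $\max\operatorname{supp}\pi$. The ratio $r_\alpha/K$ is a continuous function of these quantities near their target values, where it equals $\bar r_\alpha(\pi)$. □

**Proof of Theorem 2.** Fix $h\ge1$, $\alpha\notin\{2,\dots,h\}$ and $\eta>0$. By Lemma 6, choose $\pi_0,\pi_1$ whose values of $\bar r_\alpha$ differ by a factor greater than $4(1+\eta)^2$. Choose $D$ and $\gamma$ so that Lemma 7 applies to both. Take $K=\lfloor R/D\rfloor$ and pad (10) with zeros to size $R\times R$.

Comparing the output of a correct estimator with a suitable threshold gives advantage at least $1/3-o(1)$ between the two matrices. Lemma 5 with $\tau=1$ yields, for large $R$,

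$$Q_\alpha(R,\eta)\ge cR^{2h/(2h+1)}.\tag{12}$$

When $\alpha\notin\{2,3,\dots\}$, the integer $h$ is arbitrary. □

**Proof of the lower bound in Theorem 1.** Take $h=\alpha-1$. Then (12) holds with $\eta=\eta_0$. Since $Q_\alpha$ is nonincreasing in $\eta$, this settles every $\eta\in[\eta_1,\eta_0]$, for any constant $\eta_1>0$. We may therefore assume that $\eta$ is below a small constant.

Take $D=\gamma=1$ and $N=K=R$. By Lemma 6, fix $\pi_0,\pi_1$ with equal moments of orders $1,\dots,\alpha-1$, labeled so that $\mu_1(\alpha)>\mu_0(\alpha)$. Put $f_j(G)=\frac1N\operatorname{tr}(G^\top G)^j$, so that

$$r_\alpha(G)=N\big(f_1(G)^\alpha/f_\alpha(G)\big)^{1/(\alpha-1)}.$$

*Means.* We have $\mathbb Ef_1(G(\pi_\tau))=1+\mu_0(1)$ for every $\tau$. The bound $\|G\|\le\|W\|/\sqrt N+\|U\|\|V\|/N$ shows that each moment of $\|G\|$ is bounded uniformly in $N$. With Jensen's inequality, $1\le\mathbb Ef_\alpha\le C$.

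As a function of one $\sqrt{x_i}$, the quantity $f_\alpha$ is a polynomial of degree $2\alpha$. Its odd coefficients have mean zero, by the symmetry $u_i\mapsto-u_i$. Its leading coefficient is $\|u_i\|^{2\alpha}\|v_i\|^{2\alpha}/N^{2\alpha+1}$, whose mean is at least $1/N$. Changing the law of the $x_i$ one at a time therefore gives

$$\mathbb Ef_\alpha(G(\pi_\tau))-\mathbb Ef_\alpha(G(\pi_0))\ge\tau\big(\mu_1(\alpha)-\mu_0(\alpha)\big).$$

*Variances.* Splitting $W$ into rows writes $G$ as a sum of $2N$ independent matrices $E_i$ of rank at most one. Each moment of $\|E_i\|$ is bounded uniformly in $N$. The trace of a matrix of rank at most one is bounded in absolute value by its norm, so telescoping gives

$$|f_j(G)-f_j(G-E_i)|\le\frac{2j}N\|E_i\|\,(\|G\|+\|E_i\|)^{2j-1}.$$

The Efron–Stein inequality [3, Theorem 3.1] bounds $\operatorname{Var}f_j(G)$ by $\sum_i\mathbb E(f_j(G)-f_j(G-E_i))^2$. This is at most $C/N$ for $j\in\{1,\alpha\}$.

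*Conclusion.* Under each of $\pi_0$ and $\pi_\tau$, with probability at least $0.95$, the effective rank is within a factor $1+C/\sqrt N$ of a deterministic number. The two numbers differ by a factor of at least $1+c\tau$. Take $\tau=C_2\eta$ for a large constant $C_2$; then $\tau\le1$ because $\eta$ is small. Since $\eta\sqrt N\to\infty$, the two ranges are separated by a factor greater than $(1+\eta)^2$.

A correct estimator thus gives advantage at least $1/3-0.1>1/5$. Lemma 5 requires at least

$$\min\left\{c\,(R^{\alpha-1}/\eta)^{2/(2\alpha-1)},\ R^{1-1/(4\alpha)}\right\}$$

queries. For $\eta\ge R^{-1/(20\alpha^2)}$ and large $R$, the first term is the smaller. □

**Proof of Corollary 1.** Put $\alpha=p/2$ and $R=n$. One Gaussian query detects $G=0$ almost surely. Otherwise, Section 6.1 estimates $P_\alpha=2\|G\|_{S_p}^p$ directly, which gives the upper bound.

Conversely, $r_\alpha(G)$ is a fixed power of $\|G\|_F/\|G\|_{S_p}$. Estimating $\|G\|_F$ within a factor $1+\eta$ costs $O(1+\eta^{-2})$ queries, which is negligible in the stated ranges. A median of a constant number of runs raises the success probability to $0.9$. An estimator of $\|G\|_{S_p}$ therefore gives one of $r_\alpha$ within a factor $1+C\eta$, and Theorems 1 and 2 apply. □
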